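# Wavelet Partial Coherence and Conditional Independence over Networks: A Square-Root Threshold for Almost Every Filter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wavelet-domain graphical models read the missing edges of a network from zeros of the inverse wavelet spectrum, on the premise that these zeros are equivalent to conditional independence. We show that both directions of this premise fail in general, and determine when a corrected equivalence holds. We consider $n$-channel locally stationary wavelet processes whose spectral matrices are positive definite and $\mathcal O(2^{-j})$ at scale $j$, with conditional independence understood locally in time. There is an absolute constant $K$ with the following properties. For almost every orthonormal filter of length $L\ge Kn^2\log n$, and for *every* such process, two channels are conditionally independent exactly when their partial correlation vanishes in every mixture of scales. In particular, their wavelet partial coherence is then zero at all scales. If instead $n\ge\sqrt L\,e^{K\sqrt{\log L}}$, this equivalence fails for every filter of length $L$. Moreover, for almost every such filter, conditionally independent channels can then have wavelet partial coherence arbitrarily close to one in modulus. For the Haar wavelet this happens with four channels. For networks of maximum degree $d\ge2$, almost every filter of length at least a constant times $d^2\log d$ suffices, whatever the number of nodes.

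*Keywords:* graphs; locally stationary processes; partial coherence; wavelet filters

# 1 Introduction

A central task in the analysis of network time series is to separate direct dependence from dependence transmitted through other nodes. For stationary Gaussian series, two channels are conditionally independent given the rest exactly when the corresponding entry of the inverse spectral density vanishes (Dahlhaus 2000). Basu & Subba Rao (2023) give an operator version for nonstationary series.

The wavelet counterpart rests on the locally stationary wavelet (LSW) model of Nason et al. (2000). Its multivariate form has one spectral matrix per scale, and Park et al. (2014) defined the *wavelet partial coherence* by inverting each matrix separately. This construction underlies the sparse estimators of Gibberd & Nelson (2015) and the partial canonical coherence of Wu et al. (2026).

Most recently, Jiménez-Varón et al. (2026) introduced Net-LSW processes, in which a network prescribes the zeros of these inverses. Their Proposition 4.2, like Proposition 1 of Shelley et al. (2025), asserts that zeros at all scales are equivalent to conditional independence.

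The difficulty is that compactly supported wavelets overlap in frequency. The spectral density is a weighted sum of the scale-wise matrices, and zeros of an inverse are not preserved by addition. A three-node example shows that scale-wise zeros do not imply conditional independence. The converse is harder, and it is the direction invoked whenever a nonzero partial coherence is reported as a direct link: *must conditionally independent channels have zero wavelet partial coherence?*

We show that the answer depends on the number of channels $n$ and the filter length $L$. For almost every filter, and processes satisfying Assumption 2.1 below, it changes from yes to no at

$$n=L^{1/2+o(1)}.$$

Our first contribution is the positive half. Below the threshold, a conditional independence is inherited by every scale and every mixture of scales. This gives a wavelet version of Dahlhaus's theorem. Only the filter is generic: the process is arbitrary and has infinitely many active scales.

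Our second contribution is a matching construction of spurious edges above the threshold. It also shows that the shortest filter for which the mixture criterion is valid on $n$ channels has length $n^{2+o(1)}$.

We know of no earlier result linking filter length to the validity of wavelet partial coherence. Peruzzi (2026) studies other classes of Gaussian processes, in which one precision matrix encodes conditional independence. Feng & Käenmäki (2018) treat the geometrically related question of self-affine sets in algebraic surfaces.

Several tools are borrowed from algebraic complexity. Parameter counting for generic polynomials and the square-root evaluation scheme appear in Paterson & Stockmeyer (1973). Encoding computations in determinants goes back to Valiant (1979), with symmetric versions by Grenet et al. (2011). We need positive definite matrices, and obtain them using the dilation of Halmos (1950).

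Section 2 fixes notation and Section 3 states the main results. Sections 4 and 5 present the two halves of the argument, and Section 6 discusses their scope. All proofs are in the Supplementary Material that follows the references.

# 2 Background

## 2.1 Network Notation

Let $\mathcal N=\{1,\dots,n\}$, $n\ge2$, be the set of nodes, or channels. For distinct $a,b\in\mathcal N$ and $C\subseteq\mathcal N\setminus\{a,b\}$, let $\Delta_{ab|C}(\mathbf\Sigma)$ be the minor of a symmetric matrix $\mathbf\Sigma$ with rows $(a,C)$ and columns $(b,C)$. If $\mathbf\Sigma$ is positive definite, then

$$\Delta_{ab|C}(\mathbf\Sigma)=\det(\mathbf\Sigma_{CC})\left(\Sigma_{ab}-\mathbf\Sigma_{aC}\mathbf\Sigma_{CC}^{-1}\mathbf\Sigma_{Cb}\right).$$

We write $\Delta_{ab}$ when $C$ consists of all the other nodes. In that case $\Delta_{ab}(\mathbf\Sigma)=0$ exactly when $[\mathbf\Sigma^{-1}]_{a,b}=0$. These minors are homogeneous polynomials with integer coefficients, and they involve neither $\Sigma_{aa}$ nor $\Sigma_{bb}$.

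## 2.2 Brief Review of Orthonormal Filters

A real orthonormal low-pass filter with at most $L$ taps, $L$ even, enters only through its normalized squared gain $p$. We therefore call $p$ the *filter*. It is a polynomial in $\cos\omega$ of degree at most $L-1$ satisfying

$$p\ge0,\qquad p(\omega)+p(\omega+\pi)=1,\qquad p(0)=1.$$

Every such polynomial is a squared gain (Daubechies 1992, Chapter 6).

Let $\mathcal P_{L,N}$ be the set of these filters with at least $N$ vanishing moments, meaning that $p$ vanishes to order at least $2N$ at $\pi$. Thus $\mathcal P_{L,1}$ contains all filters of length at most $L$. The members of $\mathcal P_{L,N}$ are the non-negative functions

$$p(\omega)=p_N(\omega)+\sin^{2N}(\omega)\sum_{h=1}^{r}\theta_h\cos^{2h-1}(\omega),\qquad r=L/2-N.\tag{1}$$

Here $p_N$ is the Daubechies filter, which has rational coefficients and satisfies $p_N\ge\cos^{2N}(\omega/2)$. The admissible $\theta\in\mathbb R^r$ form a convex neighbourhood of the origin. "Almost every filter" refers to Lebesgue measure on this set.

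Put $P_0=1$ and $P_j(\omega)=\prod_{i=0}^{j-1}p(2^i\omega)$. The discrete wavelet at scale $j$ satisfies $|\widehat\psi_j|^2=2^j(P_{j-1}-P_j)$. The sequence $P_j$ decreases and has mean $2^{-j}$ over a period. Hence

$$\Omega=\{\omega:P_j(\omega)\to0\}$$

has full measure. It contains $\pi$.

## 2.3 Brief Review of Multivariate LSW Processes

A multivariate LSW process has the form

$$\mathbf X_t=\sum_{j\ge1}\sum_{k\in\mathbb Z}\mathbf V_j(k/T)\,\psi_{j,k}(t)\,\boldsymbol\xi_{j,k},$$

with orthonormal innovations. Its wavelet spectrum at rescaled time $z$ is $\mathbf S_j(z)=\mathbf V_j(z)\mathbf V_j(z)^\top$. With $\mathbf\Theta_j=\mathbf S_j^{-1}$, the wavelet partial coherence is

$$\eta_j^{(a,b)}=-\Theta_j^{(a,b)}\big/\big(\Theta_j^{(a,a)}\Theta_j^{(b,b)}\big)^{1/2}.$$

Throughout, "process" means an LSW process satisfying the following condition, which is of the kind imposed by Shelley et al. (2025).

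**Assumption 2.1.** *For each $z$, all $\mathbf S_j(z)$ are positive definite and $\sup_j2^j\|\mathbf S_j(z)\|<\infty$.*

Up to a factor $2\pi$, the local spectral density is

$$\mathbf f(z,\omega)=\sum_{j\ge1}\big(P_{j-1}(\omega)-P_j(\omega)\big)\,2^j\mathbf S_j(z).\tag{2}$$

**Definition 2.1.** *Nodes $a$ and $b$ are conditionally independent at $z$, written $a\perp_z b$, if $\Delta_{ab}(\mathbf f(z,\omega))=0$ for almost every $\omega$. The other pairs are the edges of the local partial correlation graph $G(z)$.*

This is Dahlhaus's criterion applied to the stationary approximation at $z$. All our counterexamples are stationary and Gaussian. For them it is ordinary conditional independence of two entire series given the remaining series.

# 3 The Threshold for Wavelet Partial Coherence

The results of this section are proved in Section A. A *scale mixture* is a finite sum $\sum_jw_j\mathbf S_j(z)$ with non-negative weights that are not all zero.

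**Definition 3.1.** *A filter is **$n$-sound** if, for every $n$-channel process built from it and all $a,b,z$,*

$$a\perp_z b\quad\Longrightarrow\quad\eta_j^{(a,b)}(z)=0\ \text{ for all }j.$$

*It is **$n$-exact** if, for all such processes and all $a,b,z$,*

$$a\perp_z b\quad\Longleftrightarrow\quad[\mathbf\Sigma^{-1}]_{a,b}=0\ \text{ for every scale mixture }\mathbf\Sigma\text{ at }z.\tag{3}$$

Exactness implies soundness. Both properties pass to smaller $n$, since independent white noise channels can be appended to any process.

**Theorem 3.1 (Square-root threshold).** *There is an absolute constant $K$ such that the following hold for all even $L\ge4$ and all $n\ge2$.*

*(a) If $N\ge1$ and $L-2N\ge Kn^2\log n$, then almost every filter in $\mathcal P_{L,N}$ is $n$-exact, and hence $n$-sound. It suffices that the parameters in (1) are algebraically independent over $\mathbb Q$.*

*(b) If $n\ge\sqrt L\,e^{K\sqrt{\log L}}$, then almost every filter in $\mathcal P_{L,1}$ fails to be $n$-sound. More precisely, for each $\eta\in(0,1)$ it admits a stationary Gaussian process with conditionally independent nodes $a,b$ and $|\eta_j^{(a,b)}|=\eta$ at some scale $j\le K\sqrt{\log L}$.*

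*(c) If $n\ge\sqrt L\,e^{K\sqrt{\log L}}$, then no filter in $\mathcal P_{L,1}$ is $n$-exact.*

For almost every filter of length $L$, the largest $n$ for which it is sound therefore lies between a constant multiple of $\sqrt{L/\log L}$ and $\sqrt L\,e^{K\sqrt{\log L}}$. By (a) and (c), the shortest $n$-exact filter has length $n^{2+o(1)}$.

The next statement needs no genericity, so it covers the Daubechies filters.

**Proposition 3.2.**

*(i) Every filter is $3$-exact.*

*(ii) No filter of finite length is $n$-sound for all $n$. The Haar filter is not $4$-sound.*

*(iii) Every filter admits a stationary Gaussian three-channel process with $\eta_j^{(a,b)}=0$ for all $j$, in which $a$ and $b$ are not conditionally independent.*

Parts (ii) and (iii) refute the two directions of the equivalence asserted by Jiménez-Varón et al. (2026) and Shelley et al. (2025). Criterion (3) is its replacement.

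**Remark 1 (Genericity).** For odd $M$, the filter $\cos^2(M\omega/2)$ reproduces the Haar counterexample, so length alone does not suffice in (a). Explicit filters satisfying (a) lie arbitrarily close to any Daubechies filter. Take $\theta_h=\epsilon\exp(\sqrt{\ell_h})$, where $\ell_h$ is the $h$th prime and $\epsilon>0$ is a small rational. These numbers are algebraically independent by the Lindemann–Weierstrass theorem.

For sparse networks, only the degree matters. Let

$$\boldsymbol\beta_l(z)=\frac1{2\pi}\int_{-\pi}^{\pi}|\widehat\psi_l(\omega)|^2\,\mathbf f(z,\omega)\,d\omega$$

be the $\boldsymbol\beta$-spectrum, the target of the wavelet periodogram without bias correction.

**Corollary 3.3 (Sparse networks).** *Suppose the filter is $(d+2)$-exact and $G(z)$ has maximum degree at most $d$. The number of nodes is arbitrary.*

*(i) Every positive definite matrix in the linear span of $\{\mathbf S_j(z)\}_j$ has an inverse that vanishes at all non-edges of $G(z)$. This includes every $\mathbf S_j(z)$ and every $\boldsymbol\beta_l(z)$.*

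*(ii) For all sufficiently large $J$, depending on the process and on $z$, and almost every $w\in(0,\infty)^J$, the off-diagonal support of $\big(\sum_{l\le J}w_l\boldsymbol\beta_l(z)\big)^{-1}$ is exactly the edge set of $G(z)$.*

Under these hypotheses, the Net-LSW zero constraints are correctly specified for $G(z)$. They also hold for the uncorrected spectrum, so they can be imposed without first separating the scales.

# 4 From Frequencies to Scales

The positive half is a case of a statement about arbitrary algebraic constraints, proved in Section B. For a bounded sequence $v=(v_j)_{j\ge1}$ in $\mathbb R^m$, put

$$f_v=\sum_{j\ge1}(P_{j-1}-P_j)\,v_j.$$

Writing $v^{(k)}=(v_{k+j})_{j\ge1}$, we have

$$f_v(\omega)=\sum_{j=1}^k\big(P_{j-1}(\omega)-P_j(\omega)\big)v_j+P_k(\omega)\,f_{v^{(k)}}(2^k\omega).\tag{4}$$

**Theorem 4.1.** *Let $2^{k-1}>(k+1)m$. Suppose that $p$ has the form (1), with $r\ge2^k-1$ parameters that are algebraically independent over $\mathbb Q$. For every $\Phi\in\mathbb Q[x_1,\dots,x_m]$ and every bounded real sequence $v$ in $\mathbb R^m$,*

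$$\Phi(f_v(\omega))=0\ \text{ for almost every }\omega\quad\Longleftrightarrow\quad\Phi=0\ \text{ on the affine hull of }\{v_j\}_j.$$

The degree of $\Phi$ is unrestricted. The proof compares the frequencies that share one value of $2^k\omega$. By (4), they involve only $(k+1)m$ numbers from the sequence, but $2^k-1$ independent numbers from the filter. This yields a conclusion on an interval of frequencies, which the next lemma extends to the whole circle.

**Lemma 4.2 (Unique continuation).** *Let $p$ be any filter, $v$ a bounded sequence and $\Phi$ a real polynomial. If $\Phi(f_v)$ vanishes almost everywhere on a nonempty open interval, then it vanishes almost everywhere.*

# 5 Construction of Spurious Edges

Spurious edges arise from algebraic relations between the gains at different scales. The proofs are in Section C.

Put $q_j(\omega)=2p(2^{j-1}\omega)-1$. A *relation* of $p$ is a real polynomial $F$ with $F(q_1(\omega),\dots,q_\kappa(\omega))\equiv0$. We measure its cost by a form of algebraic branching program.

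**Definition 5.1.** *A program of width $w$ and length $\delta\ge1$ for $F$ is a factorization*

$$F=\mathbf C_\delta\mathbf D_\delta\mathbf C_{\delta-1}\cdots\mathbf D_1\mathbf C_0.$$

*Here $\mathbf C_0$ is a constant column, $\mathbf C_\delta$ is a constant row, and the other $\mathbf C_i$ are constant real $w\times w$ matrices. Each $\mathbf D_i$ is a diagonal $w\times w$ matrix whose diagonal entries are variables or $1$.*

**Proposition 5.1 (From relations to processes).** *Let $F$ be a relation of $p$ in $\kappa$ variables, with a program of width $w$ and length $\delta$. There is a stationary Gaussian process with at most $2w(\kappa\delta+2)^2$ channels and conditionally independent nodes $a,b$, with the following properties.*

*(i) If $F$ is not the zero polynomial, then $[\mathbf\Sigma^{-1}]_{a,b}\ne0$ for some scale mixture $\mathbf\Sigma$.*

*(ii) If $F(1,\dots,1,-1)\ne0$, the process can be chosen so that $|\eta_\kappa^{(a,b)}|$ takes any prescribed value in $(0,1)$.*

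Call a quantity *small* if it is at most $e^{\mathcal O(\sqrt{\log L})}$. Call a polynomial *cheap* if it has a program of small length whose width is at most $\sqrt L$ times a small quantity. All implied constants are absolute.

**Proposition 5.2 (Cheap relations).** *Let $L\ge4$ be even.*

*(i) Every $p\in\mathcal P_{L,1}$ has a nonzero cheap relation in $\mathcal O(\sqrt{\log L})$ variables.*

*(ii) Almost every $p\in\mathcal P_{L,1}$ has such a relation with $F(1,\dots,1,-1)=1$.*

Part (i) is a dimension count. Part (ii) needs more, since all the relations found by counting could vanish at the prescribed point. We prove an interpolation result by reduction modulo two, where frequency doubling becomes the Frobenius map.

# 6 Discussion

For almost every filter of length $L$, and under Assumption 2.1, a nonzero wavelet partial coherence certifies conditional dependence for up to $L^{1/2+o(1)}$ channels, and no further. In the range of Theorem 3.1(a), conditional independence has the exact description (3).

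These results concern exact population zeros. They give no stability bound under approximate conditional independence, and the examples with partial coherence near one are ill-conditioned. For Daubechies filters other than Haar, we obtain Theorem 3.1(c) and Proposition 3.2 but not the precise threshold. Theorem 3.1(b) also leaves open whether specially designed filters remain sound beyond the square-root range.

# Supplementary Material

Section A uses Sections B and C, each of which is self-contained given the notation above.

# A Technical proofs for Section 3 (The Threshold)

## A.1 Proof of Theorem 3.1

*Proof.* Fix $z$. If $\Delta_{ab}$ vanishes on all scale mixtures, it vanishes on their linear span. That span contains $\mathbf f(z,\omega)$, so the backward implication in (3) holds for every filter.

(a) Put $m=n(n+1)/2$, and let $k$ be the least positive integer with $2^{k-1}>(k+1)m$. Then $2^k\le4km$, so $2^k=\mathcal O(n^2\log n)$. For large $K$ we therefore have $r=L/2-N\ge2^k-1$. Almost every $\theta$ has algebraically independent coordinates.

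Suppose $a\perp_z b$, and apply Theorem 4.1 with $\Phi=\Delta_{ab}$ and $v_j=2^j\mathbf S_j(z)$. Then $\Delta_{ab}$ vanishes on the affine hull of the $v_j$. By homogeneity it vanishes on all scale mixtures.

(b) Combine Propositions 5.2(ii) and 5.1(ii). The resulting process has at most $\sqrt L\,e^{\mathcal O(\sqrt{\log L})}$ channels. Append independent white noise channels to reach $n$.

(c) Combine Propositions 5.2(i) and 5.1(i) in the same way. □

## A.2 Proof of Proposition 3.2

*Proof.* (i) For $n=3$, the polynomial $\Phi=\Delta_{ab}$ is quadratic. Suppose $\Phi(f_v)=0$ almost everywhere, and put $Y=f_{v^{(1)}}$. As shown at the start of Section B.2, $\Phi(v_1)=0$. For almost every $\omega$, the polynomial

$$t\mapsto\Phi\big((1-t)v_1+tY(2\omega)\big)$$

thus has the three distinct roots $0$, $p(\omega)$ and $p(\omega+\pi)$. It vanishes identically, which is (5) below. Step 3 of Section B.2 then applies unchanged.

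(ii) Put $M=L-1$ and $\mathcal T(t)=t^2-2$. Define the polynomial $s$ by $s(2\cos\omega)=2p(\omega)-1$. Then $q_j(\omega)=s(\mathcal T^{j-1}(2\cos\omega))$, where powers of $\mathcal T$ denote iterates. The curve

$$\big\{(s(t),s(\mathcal Tt),\dots,s(\mathcal T^{M+1}t)):t\in\mathbb C\big\}$$

is Zariski closed, being the image of $\mathbb C$ under a nonconstant polynomial map.

This curve misses $(1,\dots,1,-1)$. Indeed, if $t,\dots,\mathcal T^Mt$ are all roots of $s-1$, then two of them coincide, and so the whole orbit consists of roots. Some polynomial therefore vanishes on the curve but not at this point. Its real or imaginary part is a relation to which Proposition 5.1(ii) applies.

For the Haar filter, order the nodes as $a,b,c,d$ and let $\epsilon>0$. Take $2\mathbf S_1$, $4\mathbf S_2$ and $2^j\mathbf S_j$ for $j\ge3$ to be, respectively,

$$\begin{pmatrix}6&1&2&1\\1&30&-2&5\\2&-2&1&0\\1&5&0&1\end{pmatrix},\qquad
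\begin{pmatrix}1+\epsilon&1&0&1\\1&1+\epsilon&0&1\\0&0&1&0\\1&1&0&2\end{pmatrix},\qquad
\begin{pmatrix}1&1&0&1\\1&3&0&2\\0&0&1&0\\1&2&0&2\end{pmatrix}.$$

Taking Schur complements of the lower-right blocks shows that all three are positive definite and that $\eta_2^{(a,b)}=1/(1+2\epsilon)$. With $x=\cos^2(\omega/2)$, we have $P_1=x$ and $P_2=x(2x-1)^2$. By (2),

$$\Delta_{ab}(\mathbf f)=(1+x)\big(1+4(1-x)^2\big)-\big(5-4x+x(2x-1)^2\big)=0.$$

(iii) On nodes $a,b,c$, take $2\mathbf S_1=\mathbf I$ and

$$2^j\mathbf S_j=\begin{pmatrix}2&1&1\\1&2&1\\1&1&1\end{pmatrix},\qquad j\ge2.$$

Then $\Delta_{ab}(\mathbf S_j)=0$ for all $j$, so this is a Net-LSW process on the path $a-c-b$. However, $\Delta_{ab}(\mathbf f)=p(1-p)$ is nonzero almost everywhere. □

## A.3 Proof of Corollary 3.3

*Proof.* (i) Fix a node $a$ and let $C$ be its set of neighbours. For positive definite $\mathbf\Sigma$, the following two conditions are equivalent:

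- $[\mathbf\Sigma^{-1}]_{a,b}=0$ for all $b\notin C\cup\{a\}$;
- $\Delta_{ab|C}(\mathbf\Sigma)=0$ for all $b\notin C\cup\{a\}$.

Both say that the regression of coordinate $a$ on all the others uses only $C$. The first condition holds for $\mathbf f(z,\omega)$ almost everywhere, and hence so does the second.

The process restricted to $\{a,b\}\cup C$ has at most $d+2$ channels. By exactness, $\Delta_{ab|C}$ vanishes on all scale mixtures, and so on their linear span. The equivalence now gives (i).

(ii) Let $\ell$ be a linear functional that vanishes on every $\boldsymbol\beta_l$. By (2) and dominated convergence,

$$\frac1{2\pi}\int_{-\pi}^{\pi}\ell(\mathbf f)^2\,d\omega=\sum_l\ell(\mathbf S_l)\,\ell(\boldsymbol\beta_l)=0.$$

Hence $\mathbf f$ lies almost everywhere in the span of the $\boldsymbol\beta_l$. For large $J$, this is the span of $\boldsymbol\beta_1,\dots,\boldsymbol\beta_J$. For each edge $(a,b)$, the polynomial $w\mapsto\Delta_{ab}(\sum_{l\le J}w_l\boldsymbol\beta_l)$ is therefore nonzero, so its zero set is null. Non-edges are covered by (i). □

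# B Technical proofs for Section 4 (From Frequencies to Scales)

## B.1 Proof of Lemma 4.2

*Proof.* Let $\Phi$ have degree at most $e$. Put $h=2\pi/2^k$ and $\varrho=\binom{k+e}{e}$. Since $\varrho h\to0$, we can fix $k$ so that the given interval contains some $[\alpha,\alpha+\varrho h)$.

Let $\mathbf m(\omega)\in\mathbb R^\varrho$ list the monomials of degree at most $e$ in $P_1(\omega),\dots,P_k(\omega)$, and put $\mathbf m_i(\omega)=\mathbf m(\omega+ih)$. The factor $f_{v^{(k)}}(2^k\omega)$ in (4) has period $h$. So there is a vector $\mathbf g(\omega)$, not depending on $i$, such that

$$\Phi(f_v(\omega+ih))=\mathbf g(\omega)^\top\mathbf m_i(\omega).$$

Regard the $\mathbf m_i$ as vectors over the field of meromorphic functions of $\omega$. For some $i\le\varrho$, the vector $\mathbf m_i$ lies in the span of $\mathbf m_0,\dots,\mathbf m_{i-1}$. Translation by $h$ is an automorphism of this field. Applying it repeatedly shows that every later $\mathbf m_{i'}$ lies in the same span.

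For almost every $\omega\in[\alpha,\alpha+h)$, the vector $\mathbf g(\omega)$ is orthogonal to $\mathbf m_0(\omega),\dots,\mathbf m_{\varrho-1}(\omega)$. Away from finitely many poles, it is then orthogonal to $\mathbf m_i(\omega)$ for all $i<2^k$. The corresponding translates of $[\alpha,\alpha+h)$ cover the circle. □

## B.2 Proof of Theorem 4.1

*Proof.* For $\omega\in\Omega$, the weights defining $f_v(\omega)$ sum to one. This proves the backward implication.

Assume now that $\Phi(f_v)=0$ almost everywhere. The last term in (4) has norm at most $P_k(\omega)\sup_j\|v_j\|$, so $f_v$ is continuous at every point of $\Omega$. As $f_v(\pi)=v_1$, it follows that $\Phi(v_1)=0$.

Put $Y=f_{v^{(1)}}$, so that

$$f_v(\omega)=(1-p(\omega))v_1+p(\omega)Y(2\omega).$$

Call $\vartheta\in\Omega$ *good* if $\Phi((1-t)v_1+tY(\vartheta))=0$ for all $t\in\mathbb R$.

**Step 1: almost every fibre contains a good point.** For $\alpha\in\mathbb R$, consider the $2^k-1$ frequencies

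$$\omega_{i,l}=(\alpha+2\pi l)/2^i,\qquad1\le i\le k,\quad0\le l<2^{i-1}.$$

For almost every $\alpha$, the following all hold: $\cos\alpha$ is transcendental over $\mathbb Q(\theta)$, every $2\omega_{k,l}$ lies in $\Omega$, and $\Phi(f_v(\omega_{k,l}))=0$ for every $l$. Fix such an $\alpha$.

The numbers $x_{i,l}=\cos\omega_{i,l}$ are algebraic over $\mathbb Q(\cos\alpha)$. Since $\alpha/\pi$ is irrational, their squares are distinct and differ from $0$ and $1$. By the Vandermonde determinant, the matrix

$$\big[(1-x_{i,l}^2)^N\,x_{i,l}^{2h-1}\big]_{(i,l),\;h\le r}$$

has full row rank. The $\theta_h$ remain algebraically independent over the algebraic closure of $\mathbb Q(\cos\alpha)$. By (1), the $2^k-1$ numbers $p(\omega_{i,l})$ are therefore algebraically independent over $\mathbb Q$.

Let $\mathbb F$ be the field generated over $\mathbb Q$ by the $p(\omega_{i,l})$ with $i<k$, together with the coordinates of $v_1,\dots,v_k$ and $f_{v^{(k)}}(\alpha)$. Its transcendence degree is at most

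$$2^{k-1}-1+(k+1)m<2^k-1.$$

By (4) and the identity $p(\omega+\pi)=1-p(\omega)$, each $Y(2\omega_{k,l})$ has coordinates in $\mathbb F$.

If $2\omega_{k,l}$ is not good, then $t\mapsto\Phi((1-t)v_1+tY(2\omega_{k,l}))$ is a nonzero polynomial over $\mathbb F$ with root $p(\omega_{k,l})$. If this happened for every $l$, all $2^k-1$ independent numbers would be algebraic over $\mathbb F$, which is impossible. So one of the points $(\alpha+2\pi l)/2^{k-1}$ is good.

**Step 2: extension to almost every frequency.** By Step 1, finitely many translates of the good set cover almost all of the circle. Their closures cover the whole circle, so the closure of the good set contains an open interval $I$. Since $Y$ is continuous at points of $\Omega$, every point of $I\cap\Omega$ is good.

Apply Lemma 4.2 to $v^{(1)}$ and the polynomial $x\mapsto\Phi((1-t)v_1+tx)$. For each $t\in\mathbb R$, this gives

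$$\Phi\big((1-t)v_1+tY(\vartheta)\big)=0\quad\text{for almost every }\vartheta.\tag{5}$$

**Step 3: iteration.** Put $v_j'=(1-t)v_1+tv_{j+1}$. This sequence is bounded, and $f_{v'}=(1-t)v_1+tY$ on $\Omega$. By (5), $v'$ satisfies the same hypothesis as $v$.

Apply this operation successively with parameters $t_1,\dots,t_h$. Since $\Phi$ vanishes at the first term of each resulting sequence, it vanishes at

$$(1-t_1)v_1+t_1(1-t_2)v_2+\dots+t_1\cdots t_h\,v_{h+1}.$$

As $h$ and $t_1,\dots,t_h\in[0,1]$ vary, these points fill the convex hull of $\{v_j\}_j$. That set has nonempty interior in the affine hull, so $\Phi$ vanishes on the affine hull. □

# C Technical proofs for Section 5 (Spurious Edges)

## C.1 Proof of Proposition 5.1

*Proof.*

**Step 1: an orthogonal program.** Split each diagonal factor into $\kappa$ factors, each involving one variable. This gives $e=\kappa\delta$ factors of the form $\mathbf\Pi+q_j\mathbf\Pi'$, where $\mathbf\Pi$ and $\mathbf\Pi'$ are complementary coordinate projections. We have

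$$\mathbf\Pi+q_j\mathbf\Pi'=\begin{pmatrix}\mathbf\Pi&\mathbf\Pi'\end{pmatrix}(\mathbf I+q_j\mathbf J)\begin{pmatrix}\mathbf I\\\mathbf 0\end{pmatrix},\qquad\mathbf J=\begin{pmatrix}\mathbf 0&-\mathbf I\\\mathbf I&\mathbf 0\end{pmatrix}.$$

After padding with zeros and rescaling, a positive multiple of $F$ is thus the $(1,1)$ entry of

$$\mathbf C_e(\mathbf I+q_{j_e}\mathbf J)\mathbf C_{e-1}\cdots(\mathbf I+q_{j_1}\mathbf J)\mathbf C_0,\tag{6}$$

where the new $\mathbf C_i$ are $2w\times2w$ contractions.

Take $e+2$ copies of $\mathbb R^{2w}$, labelled $*,0,\dots,e$, and let $\mathbf J$ act on each copy. Let $\mathbf O_i$ act on copies $*$ and $i$ by the orthogonal matrix

$$\begin{pmatrix}\mathbf C_i&(\mathbf I-\mathbf C_i\mathbf C_i^\top)^{1/2}\\(\mathbf I-\mathbf C_i^\top\mathbf C_i)^{1/2}&-\mathbf C_i^\top\end{pmatrix},$$

and as the identity on the other copies. Replace each $\mathbf C_i$ in (6) by $\mathbf O_i$. For an input in copy $*$, copy $i$ is zero until $\mathbf O_i$ acts, and is never mixed with copy $*$ afterwards. The $(1,1)$ entry is therefore unchanged.

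**Step 2: a positive definite affine family.** On the simplex $1=x_0\ge x_1\ge\dots\ge x_\kappa\ge0$, define

$$\mathbf N_i(x)=\mathbf O_i\big(x_{j_i-1}\mathbf I+(2x_{j_i}-x_{j_i-1})\mathbf J\big),\qquad1\le i\le e,$$

with an extra factor $\mathbf O_0$ on the right of $\mathbf N_1$. Since $\mathbf J$ is skew-symmetric and orthogonal, $\mathbf N_i=\rho_i\mathbf U_i$ with $\mathbf U_i$ orthogonal and $0\le\rho_i\le\sqrt2$.

Let $\mathbf\Sigma(x)$ be symmetric and block tridiagonal, with blocks indexed by $0,\dots,e$. Its diagonal blocks are identities, and its $(i,i-1)$ block is $\mathbf N_i(x)/4$. It is affine in $x$ and has size $2w(e+1)(e+2)$.

Put $\mathbf G=\operatorname{diag}(\mathbf I,\mathbf U_1,\mathbf U_2\mathbf U_1,\dots)$. Then

$$\mathbf\Sigma=\mathbf G(\mathbf Q\otimes\mathbf I)\mathbf G^\top,$$

where $\mathbf Q$ is tridiagonal with unit diagonal and off-diagonal entries $\rho_i/4$. By diagonal dominance, $\mathbf\Sigma(x)$ is positive definite. The cofactor formula for the corner entry of $\mathbf Q^{-1}$ shows that the $(e,0)$ block of $\mathbf\Sigma^{-1}$ is

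$$\frac{(-1/4)^e}{\det\mathbf Q}\,\mathbf N_e\cdots\mathbf N_1.$$

Let $a$ and $b$ be the first coordinates of blocks $e$ and $0$. Whenever $x_{\kappa-1}>0$, we obtain

$$[\mathbf\Sigma(x)^{-1}]_{a,b}=0\quad\Longleftrightarrow\quad F\Big(\frac{2x_1}{x_0}-1,\dots,\frac{2x_\kappa}{x_{\kappa-1}}-1\Big)=0.\tag{7}$$

**Step 3: the process.** For $1\le j\le\kappa+1$, let $x^{(j)}$ be the vertex with $x_i=1$ for $i<j$ and $x_i=0$ otherwise. Take the stationary Gaussian process with

$$\mathbf S_j=2^{-j}\,\mathbf\Sigma\big(x^{(\min\{j,\kappa+1\})}\big).$$

It satisfies Assumption 2.1. By (2), $\mathbf f(\omega)=\mathbf\Sigma(P_1(\omega),\dots,P_\kappa(\omega))$ almost everywhere. Since $2P_j/P_{j-1}-1=q_j$ and $F$ is a relation, (7) shows that $a$ and $b$ are conditionally independent.

Every $\mathbf\Sigma(x)$ is a scale mixture. The arguments of $F$ in (7) cover $(-1,1)^\kappa$ as $x$ ranges over the interior of the simplex. This proves (i).

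For (ii), apply (7) at $x^{(\kappa)}$. The $2\times2$ Schur complement of $\mathbf S_\kappa$ on $\{a,b\}$ then has an off-diagonal entry $g\ne0$. Given $\eta\in(0,1)$, change the $(a,a)$ and $(b,b)$ entries of $\mathbf S_\kappa$ so that both diagonal entries of this Schur complement equal $|g|/\eta$. The new matrix is positive definite and has $|\eta_\kappa^{(a,b)}|=\eta$. The minor $\Delta_{ab}(\mathbf f)$ does not involve the altered entries, so conditional independence persists. □

## C.2 Proof of Proposition 5.2(i)

**Preliminary facts.** Programs can be added by placing them in parallel, which adds their widths. They can be multiplied by concatenation, which adds their lengths. Hence sums and products of a small number of cheap polynomials are cheap.

Suppose $\zeta_0,\dots,\zeta_{l-1}$ have programs of width $w_0$ and length $\delta_0$. Then every polynomial

$$\sum_{0\le e_0,\dots,e_{l-1}<H}c_{e_0,\dots,e_{l-1}}\prod_h\zeta_h^{e_h}\tag{8}$$

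has a program of width $w_0H^{\lceil l/2\rceil}$ and length at most $lH\delta_0$. To see this, compute in parallel all monomials in the first half of the $\zeta_h$ and apply the coefficient matrix. Then multiply in parallel by the monomials in the second half, and add.

From now on, $H$ is the least odd integer with $H\ge e^{\sqrt{\log L}}$. Thus $H\ge5$, and $H$ is small.

*Proof of Proposition 5.2(i).* Let $l$ be the least integer with $(H/2)^l>LH$. Then $l=\mathcal O(\sqrt{\log L})$ and $H^l\le2^lLH^2$.

Consider the $H^l$ functions $\prod_{j\le l}q_j(\omega)^{e_j}$ with $0\le e_j<H$. They are polynomials in $\cos\omega$ of degree less than $LH2^l$. Since $LH2^l<H^l$, they are linearly dependent. The resulting relation has the form (8), so it is cheap. □

## C.3 An interpolation lemma

Put $M=L-1$ and $\mathcal T(y)=y^2-2$. For an odd real polynomial $s$ of degree at most $M$, define polynomials $s_i$ and $\sigma$ by

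$$s_i=s\circ\mathcal T^i,\qquad\sigma(\mathcal T(t))=s(t)^2.$$

Give the variable $Z_*$ weight $1$ and the variable $Z_i$ weight $2^i$. For a polynomial $G$ in $Z_*,Z_0,\dots,Z_k$, write

$$G[s]=G(\sigma,s_0,\dots,s_k)\in\mathbb R[y].$$

If $G$ has weight at most $W$, then $\deg G[s]\le MW$.

**Lemma C.1.** *There are integers $1\le k=\mathcal O(\sqrt{\log L})$ and $W\ge2^k$, and a real vector space $\mathcal F$ of cheap polynomials of weight at most $W$, with the following property. For all $s$ outside a proper algebraic subset of the odd polynomials of degree at most $M$, the map $G\mapsto G[s]$ sends $\mathcal F$ onto the polynomials of degree at most $MW$.*

*Proof.* For a fixed space $\mathcal F$, surjectivity amounts to the nonvanishing of some minor that is polynomial in the coefficients of $s$. It is therefore enough to construct $\mathcal F$ together with one $s$ for which the map is onto. This $s$ need not come from a filter.

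**Step 1: the special polynomial.** Let $l$ be the least integer with $H^l\ge M$, and put

$$\mathcal A=\{M\}\cup\{H^h:0\le h<l\}\cup\{M-2H^h:0\le h<l,\ 2H^h<M\}.$$

This set consists of odd integers in $[1,M]$ and contains $1$, $M-2$ and $M$. Put $k=|\mathcal A|-1$, so that $1\le k\le2l$.

Choose algebraically independent real numbers $\tau_m$ for $m\in\mathcal A\setminus\{M\}$, and set

$$\tau_M=1,\qquad c_m=\tau_m^2,\qquad s(t)=\sum_{m\in\mathcal A}c_mt^m.$$

Let $R\subset\mathbb R$ be the localization of $\mathbb Z[\tau]$ at the prime ideal $(2)$. Its residue field is $\mathbb K=\mathbb F_2(\tau)$. Congruences below are modulo $2$ unless stated otherwise. Since $\mathcal T(y)\equiv y^2$,

$$s_i\equiv\sum_mc_m\,y^{2^im},\qquad\sigma\equiv\sum_mc_m^2\,y^m.\tag{9}$$

In particular, $s_i^{2^{k-i}}\equiv\sum_mc_m^{2^{k-i}}y^{2^km}$ for $0\le i\le k$.

In characteristic two, the matrix $[c_m^{2^i}]_{0\le i\le k,\,m\in\mathcal A}$ is invertible exactly when the $c_m$ are linearly independent over $\mathbb F_2$ (Moore 1896). That is the case here. So there are $R$-linear combinations $\zeta_m$ of the monomials $Z_i^{2^{k-i}}$ such that

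$$\zeta_m[s]\equiv y^{2^km},\qquad m\in\mathcal A.\tag{10}$$

Each $\zeta_m$ has weight $2^k$, and has a program of width $k+1$ and length $2^k$.

**Step 2: low degrees.** Put $y_i=y^{2^i}$, and let $E_i$ be the space of polynomials over $\mathbb K$ of degree less than $M$ in $y_i$. By (10) and expansion in base $H$, the span of the reductions of

$$\prod_{h<l}\zeta_{H^h}^{e_h}[s],\qquad0\le e_h<H,$$

contains $E_k$.

For $i<k$, (9) gives $\sigma^{2^i}\equiv y_i\,g(y_{i+1})$ and $s_i\equiv y_i\,\tilde g(y_{i+1})$. Here $g$ and $\tilde g$ are monic of degree $M'=(M-1)/2$. They are coprime over $\mathbb K$. Indeed, setting $\tau_m=0$ for $1<m<M$ turns them into $x^{M'}+c_1^{2^{i+1}}$ and $x^{M'}+c_1$, whose resultant is nonzero.

Write an element of $E_i$ as $u_0(y_{i+1})+y_iu_1(y_{i+1})$, where $\deg u_1<M'$. Bézout's identity gives $u_1=ug+\tilde u\tilde g$ with $\deg u,\deg\tilde u<M'$. Hence

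$$E_i\subseteq E_{i+1}+\sigma^{2^i}E_{i+1}+s_iE_{i+1}.$$

Let $\mu$ range over the $3^k$ products $\prod_{i<k}\mu_i$ with $\mu_i\in\{1,Z_*^{2^i},Z_i\}$. Iterating the inclusion shows that $E_0$ lies in the span of the reductions of $G[s]$, where $G$ ranges over

$$\mu\prod_{h<l}\zeta_{H^h}^{e_h},\qquad0\le e_h<H.\tag{11}$$

**Step 3: high degrees.** For $G$ homogeneous of weight $W'$, define its *deficit* as $MW'$ minus the degree of the reduction of $G[s]$. Deficits add under multiplication. By (9) and (10), the polynomials $Z_0$, $Z_*-Z_0$ and $\zeta_{M-2H^h}$ have deficits $0$, $2$ and $2^{k+1}H^h$.

Every even $d$ with $0\le d<2M$ is therefore the deficit of one of the products

$$(Z_*-Z_0)^e\prod_{h:\,2H^h<M}\zeta_{M-2H^h}^{e_h},\qquad0\le e<2^k,\quad0\le e_h<H.\tag{12}$$

To see this, write $d/2=e+2^k\sum_he_hH^h$. A nonzero digit $e_h$ forces $2H^h\le2^kH^h<M$.

All products (11) and (12) have weight at most $W_0=2^klH$. Let $\mathcal F_W$ be the $R$-span of those of their multiples by powers of $Z_0$ that have weight at most $W$. Let $U_W$ be the space of polynomials over $\mathbb K$ of degree at most $MW$ whose coefficient of $y^{MW-d}$ is zero for every odd $d<M$. We claim that

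$$\{G[s]\bmod2:G\in\mathcal F_W\}=U_W\qquad\text{for }W\ge2W_0.\tag{13}$$

The left side is contained in $U_W$. Monomials of weight below $W$ give degree at most $M(W-1)$. By (9), monomials of weight $W$ reduce to polynomials whose exponents all have the parity of $MW$.

For the reverse inclusion, it suffices to attain every degree allowed in $U_W$. The products (11) give all degrees below $M(W-W_0+1)$. The products (12) give $MW'-d$ for $W_0\le W'\le W$ and even $d<2M$. Since $M$ is odd, these values include every integer in $[MW_0,M(W-1)]$, as well as every $MW-d$ with $d<M$ even. This proves (13).

**Step 4: the missing leading coefficients.** We recover the remaining degrees by dividing twice by $2$. Put $c=c_{M-2}$. For $G$ of weight at most $W'$, expand at infinity,

$$G[s]/s_0^{W'}=d_0+d_1y^{-1}+d_2y^{-2}+\cdots,$$

and set $\lambda(G)=c\,d_1-2d_2$. The weight bound $W'$ is treated as part of the data, and bounds add under multiplication. Then

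$$\lambda(GG')=d_0\lambda(G')+d_0'\lambda(G)-2d_1d_1'.\tag{14}$$

We claim that

$$\lambda(G)\in4R\quad\text{and}\quad d_1\in2R\qquad\text{whenever }G\text{ has coefficients in }R.\tag{15}$$

By (14) and linearity, it suffices to check the generators.

- For $Z_0$, and for the constant $1$ with weight bound $1$, we have $d_1=d_2=0$. The latter case uses $M\ge3$.
- For $Z_i$ with $i\ge1$, the ratio is even in $y$, so $d_1=0$. By (9) it reduces to a series in $y^{-4}$, so $d_2\equiv0$.
- For $Z_*$, we have $\sigma=(y+2)^M+2c(y+2)^{M-1}+\cdots$. Hence $d_1=2(M+c)$, while (9) gives $d_2\equiv c^2-c$. Thus $\lambda\equiv2c(M+1)\equiv0$ modulo $4$.

Put $W_1=2W_0$. By (13), there is $\phi\in\mathcal F_{W_1}$ with

$$\phi[s]\equiv s_0^{W_1-1}\sum_m\tau_my^m.$$

Then $\phi[s]^2\equiv s_0^{2W_1-2}s_1$. So the polynomial

$$\nu=\tfrac12\big(Z_0^{2W_1-2}Z_1-\phi^2\big)$$

satisfies $\nu[s]\in R[y]$.

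The reduction of $\nu[s]$ lies in $U_{2W_1}$. Indeed, $s_0^{2W_1-2}s_1$ is even in $y$. For odd $d<M$, the coefficient of $y^{2MW_1-d}$ in $\phi[s]^2$ is twice a sum of products. Each product contains a coefficient of $y^{MW_1-d'}$ in $\phi[s]$ with $d'\le d$ odd, and these coefficients lie in $2R$.

By (13), we may therefore choose $\tilde\phi\in\mathcal F_{2W_1}$ with $\tilde\phi[s]\equiv\nu[s]$. Then $\chi=(\nu-\tilde\phi)/2$ also satisfies $\chi[s]\in R[y]$.

We now compute $\lambda(\chi)$, with weight bound $2W_1$. Since

$$s_1/s_0^2=1-2(M+c)y^{-2}+\cdots,$$

we have $\lambda(Z_0^{2W_1-2}Z_1)=4(M+c)$. By (14) and (15), $\lambda(\phi^2)\in8R$ and $\lambda(\tilde\phi)\in4R$. It follows that

$$c\,d_1(\chi)\equiv\lambda(\chi)\equiv M+c\not\equiv0.$$

Hence $\chi_1=\chi-d_0(\chi)Z_0^{2W_1}$ has weight at most $2W_1$, and $\chi_1[s]\in R[y]$ has a reduction of degree exactly $2MW_1-1$.

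**Step 5: conclusion.** Put $W=3W_1$, and let $\mathcal F$ be the real span of $\mathcal F_W+\chi_1\mathcal F_{W_1}$. By (13), the first summand supplies reductions of every degree up to $MW$, except the degrees $MW-d$ with $d<M$ odd. The second summand supplies these.

We thus have $MW+1$ elements whose images have a coefficient matrix over $R$ that is invertible modulo $2$. Its determinant is a nonzero real number, which proves surjectivity for our $s$.

Finally, $W$ and $3^k$ are small, and $H^{\lceil l/2\rceil}\le H\sqrt M$. Every element of the real span of $\mathcal F_W$ is a sum of a small number of terms, each a cheap prefactor times a polynomial of the form (8) in the $\zeta_m$. Such elements are cheap. Hence so are $\phi$, $\tilde\phi$, $\chi_1$ and all elements of $\mathcal F$. □

## C.4 Proof of Proposition 5.2(ii)

*Proof.* The equation $s(2\cos\omega)=2p(\omega)-1$ identifies $\mathcal P_{L,1}$ affinely with a full-dimensional subset of the hyperplane $\{s(2)=1\}$ in the odd polynomials of degree at most $M$.

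The multiples of this hyperplane are dense. So there is $\gamma\ne0$ such that $\gamma s$ avoids the exceptional set of Lemma C.1 for almost every $s$ in the hyperplane. Replacing $s$ by $\gamma s$ only rescales the variables $Z_*,Z_0,\dots,Z_k$, which preserves cheapness. Thus, for almost every filter, every polynomial of degree at most $MW$ equals $G[s]$ for some cheap $G$.

For almost every filter, $s_0-1$ and $s_k+1$ are also coprime. Their resultant is nonzero when $s(2\cos\omega)=\cos M\omega$, because $\cos M\omega=1$ implies $\cos2^kM\omega=1$ even for complex $\omega$.

Bézout's identity now holds with coefficients of degree less than $2^kM\le MW$. Hence there are cheap $G_1$ and $G_2$ with

$$G_1[s]\,(s_0-1)+G_2[s]\,(s_k+1)=1.$$

Define $F$ by substituting $Z_*=q_1^2$ and $Z_i=q_{i+2}$ into

$$1-G_1\,(Z_0-1)-G_2\,(Z_k+1).$$

It is cheap and has $\kappa=k+2$ variables. At $y=2\cos2\omega$ we have $\sigma(y)=q_1(\omega)^2$ and $s_i(y)=q_{i+2}(\omega)$, so $F$ is a relation. At the point $(1,\dots,1,-1)$ we have $Z_0=1$ and $Z_k=-1$, since $k\ge1$. Therefore $F(1,\dots,1,-1)=1$. □
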